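# PRIVATE LINEAR REGRESSION FROM NOISY BLOCK SUMS: A PHASE TRANSITION NEAR BLOCK SIZE d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subsample-and-aggregate with noisy averaging, private federated averaging and DP-SGD share one template: split the data into $K$ disjoint blocks of $m$ records, and release Gaussian-noised sums of per-block statistics. We ask how many blocks this template needs for $d$-dimensional Gaussian linear regression with condition number $\kappa$ and small error $\alpha$. The statistics are arbitrary and may be chosen adaptively over any number of rounds. A privacy budget $\mu\approx\varepsilon/\sqrt{\log(1/\delta)}\lesssim1/\sqrt{\log d}$ is charged to the whole transcript, and blocks may be sampled if the noise multiplier is $\Omega(\log d)$. Up to logarithmic factors, the optimal number of blocks is

$$K\approx\frac{d}{m\alpha^2}+\frac{d}{\alpha\mu\sqrt m}+\begin{cases}\dfrac{1}{\mu\sqrt m}\min\Big\{\dfrac{d\sqrt\kappa}{\alpha},\,d^{3/2}\Big\}&\text{if } m\le d/\log^7d,\\[2mm]0&\text{if } 2d\le m\le d/\alpha^2.\end{cases}$$

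Below the threshold, no local computation improves by more than logarithmic factors on sending gradients and Gram matrices. Above it, local ridge regression removes the polynomial dependence on $\kappa$. Consequently, for $\kappa\ge d$ the template needs $\widetilde\Omega(d^{3/2}/\mu)$ records at *every* block size, whereas the STAR algorithm of Rubinstein, Ge and Hopkins is nearly linear in $d$. The same threshold appears under sequentially interactive user-level local privacy, with no restriction on the randomizers.

**Keywords:** differential privacy; linear regression; subsample-and-aggregate; federated learning; lower bounds

## 1 INTRODUCTION

Differentially private (DP) linear regression is hardest when the covariance of the features is unknown and badly conditioned. Private gradient descent scales its noise to the longest axis of the data, and its best known sample complexity grows like $d\sqrt\kappa/\varepsilon$ (Liu et al., 2023). Whitening the data privately costs about $d^{3/2}/\varepsilon$ samples (Kamath et al., 2019; 2022). Rubinstein, Ge and Hopkins (2026) avoid both costs. At constant error, their STAR algorithm uses $d/\varepsilon$ samples, up to logarithmic factors.

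They argue that this rate calls for new tools. In particular, they observe that a natural use of subsample-and-aggregate (Nissim et al., 2007) needs about $d^2$ samples. They suspect a structural obstacle, but do not prove an impossibility result.

The question is subtle because a block may compute anything. It can solve its own regression, take many gradient steps, or use some of its records to whiten the others. The same freedom exists in private federated learning, where a block is one user's data (McMahan et al., 2018). So we ask: *when does computation inside a block remove the condition number?*

We answer this for aggregation by noisy sums. Some restriction on the aggregator is necessary, since with blocks of size one an unrestricted aggregator could run STAR.

### 1.1 Results

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. The letters $c$ and $C$ denote positive universal constants.

**Definition 1.1.** A *regression instance* is a law $x\sim\mathcal N(0,\Sigma)$, $y\mid x\sim\mathcal N(x^\top\beta^\star,\sigma^2)$. The parameters are unknown and satisfy $I\preceq\Sigma\preceq\kappa I$, $\|\beta^\star\|_\Sigma\le1$ and $\frac12\le\sigma\le1$. An estimate is *$\alpha$-accurate* if $\|\hat\beta-\beta^\star\|_\Sigma\le\alpha$.

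**Definition 1.2 (Block-sum algorithm).** The input is $K$ independent blocks $Z_i=(X_i,y_i,\omega_i)$, each holding $m$ i.i.d. records and private coins $\omega_i$. The algorithm runs for any fixed finite number of rounds. In round $t$, it uses its own coins and the earlier answers to choose a measurable vector-valued map $\phi_t$ and a rate $q_t\in(0,1]$. It receives

$$Y_t=\sum_{i=1}^KB_{t,i}\,\phi_t(Z_i)+W_t,$$

where $W_t\sim\mathcal N(0,I)$ and $B_{t,i}\sim\mathrm{Ber}(q_t)$ are independent and hidden. The output is any function of the transcript. The algorithm has *budget $\mu$* if

$$\sum_tq_t^2\|\phi_t(z)\|^2\le\mu^2\quad\text{for every block } z\text{ and every transcript.}$$

In rounds with $q_t<1$ we also require $\sup_z\|\phi_t(z)\|\le c/\log d$.

When all $q_t=1$, such an algorithm is $2\mu^2$-zCDP under replacement of a block (Bun & Steinke, 2016; Feldman & Zrnic, 2021). The usual calibration for $(\varepsilon,\delta)$-DP is thus $\mu\approx\varepsilon/\sqrt{\log(1/\delta)}$. The model allows adaptive clipping, learned preconditioners, arbitrary local training and unlimited reuse of the data.

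**Standing assumptions.** Throughout, $d$ is sufficiently large, $\kappa\ge4$, $\alpha\le1/2000$ and $\mu\le c/\sqrt{\log d}$. Under the usual calibration, the last condition holds when $\varepsilon\le1$ and $\delta\le d^{-C}$. The notation $\widetilde O$ hides polylogarithmic factors in $d,\kappa,1/\alpha$ and $1/\mu$ (or $1/\varepsilon$). Let

$$K_0=\frac d{m\alpha^2}+\frac d{\alpha\mu\sqrt m},\qquad K_1=\frac1{\mu\sqrt m}\min\Big\{\frac{d\sqrt\kappa}\alpha,\,d^{3/2}\Big\}.$$

**Theorem 1.3 (Lower bounds).** *Suppose a block-sum algorithm with budget $\mu$ is $\alpha$-accurate with probability at least $1/2$ on every regression instance. Then $K\ge cK_0/\sqrt{\log d}$. If $m\le d/\log^7d$, then also $K\ge cK_1/\log^4d$.*

**Theorem 1.4 (Upper bounds).** *There are polynomial-time block-sum algorithms, with budget $\mu$ and all $q_t=1$, that are $\alpha$-accurate with probability at least $2/3$ using*

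1. *$K=\widetilde O(K_0+K_1)$ blocks, if $m\le d$;*
2. *$K=\widetilde O(K_0)$ blocks and $O(\log(\kappa/\alpha))$ rounds, if $2d\le m\le d/\alpha^2$.*

To see the transition, take $\kappa=d$ and constant $\alpha$. At $m=\lfloor d/\log^7d\rfloor$ the optimal number of blocks is $\widetilde\Theta(d/\mu)$. At $m=2d$ it is $\widetilde\Theta(\sqrt d/\mu)$. The total number of records is therefore not monotone in the block size. It rises from about $d^{3/2}/\mu$ to $d^2/\mu$, and then falls back to $d^{3/2}/\mu$.

**Corollary 1.5 (No block size matches STAR).** *For every $m$, an algorithm as in Theorem 1.3 uses*

$$n=Km\ge\frac c{\mu\log^4d}\min\Big\{\frac{d\sqrt\kappa}\alpha,\,d^{3/2}\Big\}\quad\text{records.}$$

*Proof.* Use the second bound of Theorem 1.3 if $m\le d/\log^7d$, and the first otherwise. □

| Source | Method | Records needed for privacy |
|---|---|---|
| Liu et al. (2023) | private gradient descent | $\widetilde O(d\sqrt\kappa/\varepsilon)$ |
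| Kamath et al. (2019) | private whitening | $\widetilde O(d^{3/2}/\varepsilon)$ |
| Rubinstein et al. (2026) | STAR | $\widetilde O(d/\varepsilon)$ |
| Theorems 1.3 and 1.4 | best block-sum algorithm, $m\le d/\log^7d$ | $\widetilde\Theta\big(d\sqrt{m\min\{\kappa,d\}}/\mu\big)$ |
| Theorems 1.3 and 1.4 | best block-sum algorithm, $2d\le m\le d/\alpha^2$ | $\widetilde\Theta(d\sqrt m/\mu)$ |

*Table 1: Sample complexities at small constant error. Powers of $\log(1/\delta)$ are suppressed in the first three rows.*

The threshold is not specific to Gaussian noise. In a *sequential local protocol*, each of $N$ users holds one block and sends one message. The message comes from an arbitrary randomizer, chosen from the earlier messages, that is $\varepsilon$-DP with respect to the user's whole block.

**Theorem 1.6 (Local model).** *Let $\varepsilon\le1$. If $m\le d/\log^7d$, a sequential local protocol that is $\alpha$-accurate with probability $2/3$ on every instance satisfies*

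$$N\log(2N)\ge\frac c{m\varepsilon^2\log^8d}\min\Big\{\frac{d^2\kappa}{\alpha^2},\,d^3\Big\}.$$

*If $2d\le m\le d/\alpha^2$, then $N=\widetilde O\big(d^2/(m\alpha^2\varepsilon^2)\big)$ users suffice.*

We do not determine the rate in the window $d/\log^7d<m<2d$. Theorem 1.3 does not cover overlapping subsamples, non-additive aggregators, or privacy analyses that hide the intermediate answers.

### 1.2 Techniques

#### 1.2.1 Setting and Challenges

Isotropic noise drowns the directions in which the features have low variance. A lower bound must show that no query can isolate many of those directions. There are three difficulties.

**A few directions can be learned.** An algorithm can afford to find some low-variance directions, and can then measure the signal precisely along them. Bounding the trace of the Fisher information is therefore not enough. We must bound its approximate rank.

**The influence of a block is secret.** When data are reused, the effect of a block on the transcript depends on the hidden noise. When statistics are nonlinear, it also depends on the unknown signal. The directions being measured are thus not visible in the transcript.

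**A block sees the covariance.** Its $m$ records carry non-private information about $\Sigma$, and it can combine this with everything released so far.

#### 1.2.2 Large Blocks: Local Ridge Regression

With $2d$ records, a block knows $\Sigma$ up to a constant factor. Algorithm 1 uses this knowledge without releasing it.

> **Algorithm 1: PROX-AVERAGE**
>
> 1. Set $\beta_0=0$ and $\lambda_t=(\alpha/\kappa)^4(1+\frac1{200})^t$. Let $T$ be the first index with $\lambda_T\ge\kappa$. Each block privately picks a uniform round in $\{0,\dots,T-1\}$.
> 2. In round $t$, each block that picked $t$ computes
> $$\Delta=(X^\top X+m\lambda_tI)^{-1}X^\top(y-X\beta_t)$$
> and clips it to norm $\rho_t=C\sqrt{d\log K/(m\lambda_t)}$.
> 3. Update $\beta_{t+1}=\beta_t+\frac T{2K}\big(\sum\mathrm{clip}(\Delta)+\frac{\rho_t}\mu W_t\big)$.
> 4. Return $\beta_T$.

Early rounds fit the low-variance directions and add a lot of noise. Later rounds add less noise, and they correct the earlier errors in the high-variance directions.

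#### 1.2.3 Small Blocks: The Lower Bound

**Making the influence public.** We reveal $O(\log^2d)$ noisy copies of the hidden noise and of the signal. This costs only logarithmic factors. From the copies we estimate every low-order derivative of a block's influence. An induction from the highest derivative downward shows that these public estimates capture all directions in which the true influence is large.

**Small blocks cannot whiten.** We take a randomly rotated covariance with geometrically spaced eigenvalues. Integration by parts over rotations shows that the measured directions are spread almost evenly between adjacent eigenspaces. Few of them can lie in the top eigenspace, so few lie in the bottom one. Nonlinearity contributes an error of $\widetilde O(\sqrt{m/d})$, which is the source of the threshold.

**Estimating the rest.** We project out the measured directions and apply a van Trees argument to the remainder.

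### 1.3 Related Work

**Lower bounds for private estimation.** Our integration by parts follows fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023) and the van Trees inequality (Gill & Levit, 1995). Kamath et al. (2022), Narayanan (2023) and Portella & Harvey (2024) use these methods for covariance estimation. Those bounds do not apply to regression, as STAR shows. Gaucher et al. (2026) prove that an unknown covariance is costly for Euclidean mean estimation. Chen et al. (2025) characterize private regression for general covariates, up to factors polynomial in $d$.

**Restricted private algorithms.** Noisy sums were studied as a model by Blum et al. (2005), and they underlie DP-SGD (Abadi et al., 2016). Menart & Nikolov (2025) bound the running time of optimizers with private oracles. Ganesh et al. (2025) examine specific private adaptive optimizers. Steinke & Steinke (2025) prove lower bounds for privatizing black-box statistics. Our bounds concern samples, for a single fully specified model.

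**User-level privacy and local solvers.** The $\sqrt m$ saving in $K_0$ is familiar from user-level privacy (Levy et al., 2021; Ghazi et al., 2023). Algorithm 1 combines the local proximal step of FedProx (Li et al., 2020) with the geometric localization of Feldman et al. (2020). The algorithms in Theorem 1.4(1) are standard, and the whitening step follows Biswas et al. (2020).

**Borrowed tools.** Our noisy copies are a form of data fission (Leiner et al., 2021). We also use the observation of Håstad & Goldmann (1991) that a monomial of degree less than $k$ misses one of any $k$ disjoint groups of variables.

### 1.4 Organization

Appendix A defines the hard instance and computes the influence of one block. Appendix B makes that influence public. Appendix C proves Theorem 1.3. Appendix D proves Theorems 1.4 and 1.6.

## A THE INFLUENCE OF ONE BLOCK

### A.1 Notations

Set

$$k=\lceil4\log d\rceil,\qquad L=\lfloor\log_2\min\{\kappa,d\}\rfloor-1,\qquad\eta=k/\sqrt d.$$

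Then $1\le L\le k$ and $\frac14\min\{\kappa,d\}\le2^L\le\frac12\min\{\kappa,d\}$. By the standing assumptions, $k\mu^2$ is at most a small constant.

**The hard instance.** Partition $[d]$ into sets $I_0,\dots,I_L$ of sizes $d_\ell$, where $d_\ell=\lfloor d/(2L)\rfloor$ for $\ell\ge1$. Then $d_0\ge d/2$, and every $d_\ell\ge d/(4L)$. Draw a Haar orthogonal matrix $U$ with columns $u_1,\dots,u_d$. Let

$$\Pi_\ell=\sum_{a\in I_\ell}u_au_a^\top,\qquad S=\sum_{\ell=0}^L2^\ell\Pi_\ell,\qquad\Gamma=I+S.$$

Independently, draw $v\in\mathbb R^d$ with i.i.d. coordinates of density $2\sqrt d\cos^2(\pi\sqrt d\,t)$ on $|t|\le1/(2\sqrt d)$. Then $\|v\|\le1/2$, and the density $p_0$ of $v$ satisfies $\mathbb E\|\nabla\log p_0(v)\|^2=4\pi^2d^2$.

Given $(U,v)$, a block is generated by

$$y\sim\mathcal N(0,I_m),\qquad X=yv^\top+A+X'.$$

Here $y$, $A$ and $X'$ are independent. The rows of $A$ are i.i.d. $\mathcal N(0,I)$, and those of $X'$ are i.i.d. $\mathcal N(0,S)$. The score of a block with respect to $v$ is

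$$s(Z)=\Gamma^{-1}\sum_{r=1}^my_r(x_r-y_rv).$$

Given $y$, it has law $\mathcal N(0,\|y\|^2\Gamma^{-1})$.

**Lemma A.1 (Regression recovers the signal).** *Each $(U,v)$ defines a regression instance. There is a function $\hat v(\hat\beta,U)$ such that $\|\Pi_0(\hat v-v)\|\le6\alpha$ whenever $\hat\beta$ is $\alpha$-accurate.*

*Proof.* A record is jointly Gaussian with $\Sigma=\Gamma+vv^\top$, whose eigenvalues lie in $[2,2^L+5/4]\subseteq[1,\kappa]$. Put $z=\Gamma^{-1/2}v$, so that $\|z\|^2\le1/8$. The regression parameter $\beta(v)$ satisfies

$$\Gamma^{1/2}\beta(v)=\frac z{1+\|z\|^2},\qquad\sigma^2=\frac1{1+\|z\|^2},\qquad\|\beta(v)\|_\Sigma^2=1-\sigma^2.$$

On the ball $\|z\|^2\le1/8$, the Jacobian of $z\mapsto z/(1+\|z\|^2)$ is $\succeq\frac12I$. Hence $\|\beta(v)-\beta(v')\|_\Gamma\ge\frac12\|v-v'\|_{\Gamma^{-1}}$ for $\|v\|,\|v'\|\le1/2$.

Let $\hat v$ minimize $\|\hat\beta-\beta(v')\|_\Gamma$ over $\|v'\|\le1/2$. Since $\Gamma\preceq\Sigma$, accuracy gives $\|\hat v-v\|_{\Gamma^{-1}}\le4\alpha$. Finally, $\Gamma\Pi_0=2\Pi_0$ and $4\sqrt2\le6$. □

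**The extended transcript.** Let $W$ collect all the $W_t$, and set $\xi=(W/\sqrt k,\;v/\eta)$. For $g\in[k]$ and $0\le j<k$, draw independent standard Gaussian vectors $G_{g,j}=(G^w_{g,j},G^v_{g,j})$ of the same dimension as $\xi$. The vectors with first index $g$ form *group $g$*.

The *extended transcript* $\mathcal T$ consists of the algorithm's coins, its answers, and all $k^2$ vectors $\xi+G_{g,j}$. It is used only in the analysis.

We write $\mathbb E$ for expectation in this experiment, and $\mathbb E^-$ for the same experiment with one block left out of every sum. We write $\mathbb E_Z$ for the average over a fresh block, given $(U,v)$.

### A.2 The Likelihood Ratio

For a fixed sequence of queries, define

$$H_\tau(w;z)=\prod_t\Big(1-q_t+q_t\exp\big(\langle w_t,\phi_t(z)\rangle-\tfrac\tau2\|\phi_t(z)\|^2\big)\Big).$$

Below, $G$ denotes a fresh standard Gaussian vector. For $\tau'\ge\tau$ we have $\mathbb E_GH_{\tau'}(w+\sqrt{\tau'-\tau}\,G;z)=H_\tau(w;z)$.

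**Lemma A.2 (Second moment).** *Fix $z$ and $1\le\tau\le1+900k^2$. In either experiment, conditionally on $U$, $v$ and the blocks,*

$$\mathbb E\big(H_\tau(W+\sqrt{\tau-1}\,G;z)-1\big)^2\le e^{2\tau\mu^2}-1.$$

*Proof.* Given the past, the $t$-th factor has mean $1$ and second moment $1+q_t^2(e^{\tau\|\phi_t(z)\|^2}-1)$. This is at most $\exp(2\tau q_t^2\|\phi_t(z)\|^2)$. For $q_t=1$ that is immediate. For $q_t<1$ it holds because $\tau\|\phi_t(z)\|^2\le1$.

Thus the partial products form a martingale with mean $1$. Their squares, divided by $\exp(2\tau\sum_{t'\le t}q_{t'}^2\|\phi_{t'}(z)\|^2)$, form a supermartingale. The budget bounds that exponent by $2\tau\mu^2$. □

Let $\bar G=-\frac1k\sum_{g,j}G^w_{g,j}$, which is standard Gaussian. Define

$$\Lambda(z)=H_{1+k}(W+\sqrt k\,\bar G;z).$$

By Lemma A.2,

$$\mathbb E^-\mathbb E_Z(\Lambda(Z)-1)^2\le\chi^2,\qquad\text{where }\chi=C\sqrt k\,\mu.\tag{1}$$

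**Lemma A.3 (Adding a block).** *Let $h(\mathcal T,U,v)$ be bounded, and let $\varphi(Z,U,v)$ satisfy $\mathbb E_Z\varphi=0$. Then, for every $i$,*

$$\mathbb E\langle h,\varphi(Z_i)\rangle=\mathbb E^-\big\langle h,\;\mathbb E_Z[(\Lambda(Z)-1)\varphi(Z)]\big\rangle.$$

*Proof.* Given $Y$, knowing $W/\sqrt k+G^w_{g,j}$ is the same as knowing $Y-W-\sqrt kG^w_{g,j}$. This is a further reading of the same sums, with noise variance $k$. So each round reveals one reading of variance $1$ and $k^2$ readings of variance $k$.

Fix $U$, $v$, the $G^v_{g,j}$, the algorithm's coins, and the other blocks together with their sampling randomness. Inserting a block $z$ shifts all readings in round $t$ by $\phi_t(z)$, with probability $q_t$. This multiplies their conditional density by the $t$-th factor of $\Lambda(z)$. Hence $\Lambda(z)$ is the likelihood ratio of the two experiments. Now average over $z$ and use $\mathbb E_Z\varphi=0$. □

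## B MAKING THE INFLUENCE PUBLIC

### B.1 Features

A *feature* is a bounded function $F(X',y)$ with values in a finite-dimensional Euclidean space. Write

$$\|F\|^2=\mathbb E_{X',y}\|F(X',y)\|^2,\qquad\bar F(X,y)=\mathbb E_{X'}F(X+X',y).$$

Let $\nabla_r$ be the gradient in row $r$ of $X$. For scalar $F$, define

$$\mathsf DF=\mathbb E_y\sum_{r=1}^my_r\nabla_r\bar F(0,y)\in\mathbb R^d,\qquad J(F)=(\mathsf DF)(\mathsf DF)^\top.$$

For vector-valued $F$, let $J(F)$ be the sum over its coordinates. These quantities depend on $U$ through the law of $X'$.

For $R\succeq0$, the formula $|F|_R^2=\operatorname{tr}(RJ(F))$ defines a Hilbertian seminorm that is increasing in $R$. Lemma C.2(b,c), whose proof does not use this appendix, gives

$$|F|_R^2\le\frac m\lambda\|F\|^2\qquad\text{whenever }R\preceq I/\lambda.\tag{2}$$

Let $\mathcal Y=\{\|y\|^2\le d/k^4\}$, and define

$$F_\Lambda(X',y)=1_{\mathcal Y}\,\mathbb E_{A,\omega}\big[\Lambda(yv^\top+A+X',y,\omega)-1\big].$$

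Changing $v$ by $\delta v$ shifts $X$ by $y\,\delta v^\top$. Differentiating with $\Lambda$ held fixed therefore gives

$$\mathsf DF_\Lambda=\mathbb E_Z[(\Lambda(Z)-1)\,1_{\mathcal Y}\,s(Z)].\tag{3}$$

**Proposition B.1 (Public influence).** *There is a feature $\Xi$, determined by $\mathcal T$ alone, with the following properties for $\nu=Ck^2\mu^2$.*

1. *$\mathbb E\|\Xi\|^2\le\nu$.*
2. *If $\lambda\ge m\nu/d^2$ and $R=(\lambda I+J(\Xi))^{-1}$, then $\mathbb E^-|F_\Lambda|_R\le4k\sqrt d$.*

### B.2 Unbiased Estimates of the Derivatives

We use the following standard fact. Suppose $\varphi(\xi+\sqrt\tau G)$ is square-integrable, and let $\varphi_0(\cdot)=\mathbb E\varphi(\cdot+\sqrt\tau G)$. Then, in any Hilbertian seminorm, the Hermite components of $\varphi(\xi+\sqrt\tau G)$ are orthogonal. The component of degree $l$ has mean square

$$\frac{\tau^l}{l!}\,|\nabla^l\varphi_0(\xi)|^2,\tag{4}$$

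where the square is summed over all entries of the derivative tensor.

Fix the queries. For $0\le\tau\le900k$ and a free argument $\zeta=(\zeta^w,\zeta^v)$, define the feature

$$f_\tau(\zeta)(X',y)=1_{\mathcal Y}\,\mathbb E_{A_\tau,\omega}\Big[H_{1+k\tau}\big(\sqrt k\,\zeta^w;\,(\eta\,y(\zeta^v)^\top+A_\tau+X',\,y,\,\omega)\big)-1\Big].$$

Here $A_\tau$ has independent columns with law $\mathcal N(0,I_m-\tau\eta^2yy^\top)$. On $\mathcal Y$ this covariance is $\succeq\frac12I$, because $\tau\eta^2\|y\|^2\le900/k$. By construction,

$$\mathbb E_Gf_\tau(\zeta+\sqrt{\tau-\tau'}\,G)=f_{\tau'}(\zeta)\qquad(0\le\tau'\le\tau).$$

Define the secret derivatives and their public estimates by

$$F_j=4^j\nabla^jf_0(\xi),\qquad\hat F_{g,j}=4^j\nabla^jf_1(\xi+G_{g,j}).$$

Derivatives are in $\zeta$, with the queries held fixed. Let $\Xi$ be the concatenation of all $k^2$ features $\hat F_{g,j}$.

Average over $G_{g,j}$ alone. By (4), in any seminorm that does not depend on $G_{g,j}$,

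$$\mathbb E\hat F_{g,j}=F_j,\qquad\mathbb E|\hat F_{g,j}-F_j|^2=\sum_{l\ge1}\frac{16^{-l}}{l!}|F_{j+l}|^2.\tag{5}$$

**Lemma B.2 (High derivatives are small).** *Let $a_l$ be the mean of $\|\nabla^lf_0(\xi)\|^2$ in either experiment. For $0\le j\le p\le k$,*

$$16^j\sum_{l\ge p}\frac{a_l}{(l-j)!}\le Ck\mu^2e^{-p}.$$

*Proof.* Apply (4), Jensen's inequality and Lemma A.2. The lemma applies because, given $(U,v)$, the block at which $H$ is evaluated is independent of the run and of $G^w$. We get

$$\sum_{l\ge0}\frac{\tau^l}{l!}a_l=\mathbb E\|f_\tau(\xi+\sqrt\tau G)\|^2\le e^{2(1+k\tau)\mu^2}-1.\tag{6}$$

For $p=0$, take $\tau=1$. For $p\ge1$, take $\tau=16e^4p\le900k$. For $l\ge p$, the inequality $(l/p)^p\le e^l$ gives

$$\frac{16^j\,l!}{(l-j)!\,\tau^l}\le\frac{(16l)^p}{(16e^4p)^l}\le(l/p)^pe^{-4l}\le e^{-3p}.$$

Since $k\mu^2$ is small, the right side of (6) is at most $Ck\mu^2p\,e^p$. Multiply the two bounds. □

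### B.3 Proof of Proposition B.1

**Size.** By (5), and Lemma B.2 with $p=j$, we have $\mathbb E\|\hat F_{g,j}\|^2\le Ck\mu^2e^{-j}$. Summing over $g$ and $j$ proves part 1.

**Downward induction.** Work in the experiment $\mathbb E^-$. Fix a group $g$, and for $0\le j\le k$ set

$$R_{g,j}=\Big(\lambda I+\sum_{j\le j'<k}J(\hat F_{g,j'})\Big)^{-1}.$$

These matrices increase with $j$, and $R\preceq R_{g,0}$. For $j<k$, let $x_j^2=\mathbb E^-|F_j|^2_{R_{g,j}}$. We claim that

$$x_j\le3\sqrt d.\tag{7}$$

By the definition of $R_{g,j}$, we always have $|\hat F_{g,j}|^2_{R_{g,j}}\le d$. The matrix $R_{g,j+1}$ does not depend on $G_{g,j}$, so (5) applies to its seminorm.

Split the series in (5). By (2) and Lemma B.2 with $p=k$, the terms with $j+l\ge k$ contribute at most $Cmk\mu^2e^{-k}/\lambda\le1$. For the other terms, use $R_{g,j+1}\preceq R_{g,j+l}$. The triangle inequality gives

$$x_j\le\sqrt d+\Big(1+\sum_{l=1}^{k-1-j}\frac{16^{-l}}{l!}x_{j+l}^2\Big)^{1/2}\le\sqrt d+1+\tfrac13\max_{j<j'<k}x_{j'}.$$

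Induction downward from $j=k-1$ proves (7).

**Decoupling.** The remaining obstacle is that $F_\Lambda$ and $R$ depend on the same Gaussians. Condition on $U$, $v$ and the original run, and expand $F_\Lambda$ in Hermite monomials of the variables $G^w_{g,j}$.

The degree-$l$ part is the degree-$l$ Hermite component in $\bar G$. Its coefficients are the derivatives of $f_0$ in $\zeta^w$ at $\xi$, which form part of $\nabla^lf_0(\xi)$. By (4), its mean square in any fixed seminorm is at most $16^{-l}|F_l|^2/l!$.

A monomial of degree less than $k$ involves no variable from at least one group. Assign it to the first such group. This gives a decomposition

$$F_\Lambda=\sum_{g=1}^kF^{(g)}+F^{\rm high},$$

where $F^{(g)}$ does not depend on group $g$, and $F^{\rm high}$ collects the degrees at least $k$.

The matrix $R_{g,0}$ depends on no other group, so conditioning on group $g$ fixes it. Orthogonality of the monomials and (7) give

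$$\mathbb E^-|F^{(g)}|_R^2\le\mathbb E^-|F^{(g)}|_{R_{g,0}}^2\le\sum_{l<k}\frac{16^{-l}}{l!}x_l^2\le10d.$$

By (2) and Lemma B.2 with $j=0$ and $p=k$, we have $\mathbb E^-|F^{\rm high}|_R^2\le1$. Therefore $\mathbb E^-|F_\Lambda|_R\le k\sqrt{10d}+1\le4k\sqrt d$. □

## C SMALL BLOCKS CANNOT WHITEN

Set

$$\lambda'=\frac{64L\nu}{2^Ld},\qquad\lambda=m\lambda',\qquad R=(\lambda I+J(\Xi))^{-1}.$$

Since $2^L\le d$, we have $\lambda'\ge\nu/d^2$. The matrix $\lambda R$ acts as a soft projection onto the directions that $\Xi$ does not measure. We show that it retains most of the bottom eigenspace.

**Proposition C.1.** *If $m\le d/\log^7d$ and $K\le cd^{3/2}/(\mu\sqrt m\log^4d)$, then $\mathbb E\operatorname{tr}(\lambda R\,\Pi_0)\ge\frac34d_0$.*

### C.1 Higher-Order Gram Matrices

Fix a feature $F$, and let $\nabla$ be the gradient in all $md$ entries of $X$. For $j\ge0$ and $M\succeq0$, define the linear map $D_j(M)$ by

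$$D_j(M)u=\Big((I_m\otimes M^{1/2})^{\otimes j}\,\nabla^j\langle u,\nabla_r\rangle\bar F(0,y)\Big)_{r\le m},\qquad u\in\mathbb R^d.$$

We view the right side as a square-integrable function of $y$. Let $J_j(M)=D_j(M)^*D_j(M)$, which is a $d\times d$ matrix. The matrix $J_0$ does not depend on $M$.

For $a\in I_\ell$ and $b\in I_{\ell+1}$, let $\partial_{ab}$ be the derivative in $U$ along the rotation with $\dot u_a=u_b$ and $\dot u_b=-u_a$. Then

$$\partial_{ab}S=-2^\ell(u_au_b^\top+u_bu_a^\top).$$

The truncated covariance $S_\ell=\sum_{\ell'}2^{\min\{\ell,\ell'\}}\Pi_{\ell'}$ is invariant under these rotations. Also, $S_0\preceq\dots\preceq S_L=S$.

**Lemma C.2.** *For every feature $F$:*

- *(a) $J_j(M)$ is increasing in $M$;*
- *(b) $\operatorname{tr}(SJ_j(S))\le(j+1)!\,\|F\|^2$;*
- *(c) $J(F)\preceq mJ_0$;*
- *(d) $\sum_{a\in I_\ell,\,b\in I_{\ell+1}}(\partial_{ab}D_j(S_\ell))^*(\partial_{ab}D_j(S_\ell))\preceq mJ_{j+2}(S_\ell)$.*

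*Proof.* Part (a) holds because tensor powers preserve the order of positive semidefinite matrices.

For (b), the quantity $\operatorname{tr}(SJ_j(S))/(j+1)!$ is the squared norm of the degree-$(j+1)$ Hermite component of $F$ in $X'$.

Part (c) is Cauchy–Schwarz over $(y,r)$, using $\mathbb E\|y\|^2=m$.

For (d), the heat equation gives

$$\partial_{ab}\bar F=-\sum_{r=1}^m\langle2^{\ell/2}u_a,\nabla_r\rangle\langle2^{\ell/2}u_b,\nabla_r\rangle\bar F.$$

We have $2^{\ell/2}u_a=S_\ell^{1/2}u_a$, the same identity for $u_b$, and $\partial_{ab}S_\ell=0$. So $\partial_{ab}D_j(S_\ell)u$ is minus a sum of $m$ slices of $D_{j+2}(S_\ell)u$. Different triples $(a,b,r)$ give orthogonal slices. Apply Cauchy–Schwarz over $r$. □

### C.2 Proof of Proposition C.1

Take $F=\Xi$ and $\theta=e^{-1}(2k+3)^{-2}$. For $0\le\ell<L$, define

$$\mathcal J_\ell=\sum_{i=0}^k\theta^iJ_{2i}(S_\ell),\qquad Q_\ell=\mathcal J_\ell(\lambda'I+\mathcal J_\ell)^{-1}.$$

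For $i\le k+1$ we have $\theta^i(2i+1)!\le e^{-i}$. Lemma C.2(a,b) therefore gives

$$\operatorname{tr}(S\mathcal J_\ell)\le2\|\Xi\|^2,\qquad\theta^{k+1}\operatorname{tr}J_{2k+2}(S_\ell)\le e^{-k}\|\Xi\|^2.\tag{8}$$

The map $x\mapsto x/(\lambda'+x)$ is operator monotone. So Lemma C.2(a,c) gives

$$I-\lambda R\preceq Q_0\preceq\dots\preceq Q_{L-1}.\tag{9}$$

Write $p_\ell(Q)=\operatorname{tr}(Q\Pi_\ell)/d_\ell$ for the average of $Q$ on level $\ell$.

**The top level.** Since $Q_{L-1}\preceq\mathcal J_{L-1}/\lambda'$, the first bound in (8) gives

$$\mathbb E\,p_L(Q_{L-1})\le\frac{2\nu}{2^L\lambda'd_L}\le\frac18.\tag{10}$$

**Adjacent levels.** Fix $\ell<L$. Write $Q=Q_\ell$ and $Q_{ab}=u_a^\top Qu_b$. All sums below run over $a\in I_\ell$ and $b\in I_{\ell+1}$.

Let $z_r=U^\top\Gamma^{-1/2}(x_r-y_rv)$, which is standard Gaussian. The score of a block for the rotation $\partial_{ab}$ is

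$$s_{ab}(Z)=-\frac{2^\ell}{\sqrt{(1+2^\ell)(1+2^{\ell+1})}}\sum_{r=1}^mz_{ra}z_{rb}.$$

These scores are centered and uncorrelated, and each has variance at most $m$.

Given $v$ and the blocks, the law of $\mathcal T$ does not depend on $U$. Invariance of Haar measure thus gives

$$\mathbb E\Big[\partial_{ab}(Q_{ab})+Q_{ab}\sum_is_{ab}(Z_i)\Big]=0,$$

where the derivative holds $\mathcal T$, and hence $\Xi$, fixed. The bounds below justify the use of Fubini's theorem.

We have $\partial_{ab}(Q_{ab})=Q_{bb}-Q_{aa}+u_a^\top(\partial_{ab}Q)u_b$. Summing over $a$ and $b$ yields

$$d_\ell d_{\ell+1}\,\mathbb E[p_\ell(Q)-p_{\ell+1}(Q)]=\sum_i\mathbb E\sum_{a,b}Q_{ab}\,s_{ab}(Z_i)+\mathbb E\sum_{a,b}u_a^\top(\partial_{ab}Q)u_b.\tag{11}$$

*What the transcript knows.* We have $\|Q\|_F\le\sqrt d$. By Lemma A.3, Bessel's inequality and (1), the first term of (11) is at most $K\sqrt{dm}\,\chi$.

*What a block knows.* Let $D$ stack the maps $\theta^{i/2}D_{2i}(S_\ell)$ for $i\le k$, so that $\mathcal J_\ell=D^*D$. Let $V=(\lambda'I+D^*D)^{-1}$. Then

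$$\partial_{ab}Q=\lambda'V\big((\partial_{ab}D)^*D+D^*\partial_{ab}D\big)V.$$

Use $\|DV\|_{\rm op}\le1/(2\sqrt{\lambda'})$ and $\|\lambda'V^{1/2}\|_{\rm op}\le\sqrt{\lambda'}$. They give

$$|u_a^\top(\partial_{ab}Q)u_b|\le\|(\partial_{ab}D)V^{1/2}\|_F.$$

By Lemma C.2(d) and (8),

$$\sum_{a,b}\|(\partial_{ab}D)V^{1/2}\|_F^2\le\frac m\theta\operatorname{tr}\Big(V\big(\mathcal J_\ell+\theta^{k+1}J_{2k+2}(S_\ell)\big)\Big)\le\frac m\theta\Big(d+\frac{e^{-k}\|\Xi\|^2}{\lambda'}\Big).$$

The right side has mean at most $2md/\theta$. By Cauchy–Schwarz, the second term of (11) is at most $\sqrt{2d_\ell d_{\ell+1}md/\theta}$.

**Summing over levels.** Divide (11) by $d_\ell d_{\ell+1}\ge d^2/(16L^2)$. By (9), $p_{\ell+1}(Q_\ell)\le p_{\ell+1}(Q_{\ell+1})$ for $\ell<L-1$, so the resulting bounds chain together. With (10), we obtain

$$\mathbb E\,p_0(I-\lambda R)\le\frac18+\frac{CL^3K\sqrt m\,\chi}{d^{3/2}}+CL^2k\sqrt{\frac md}.$$

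Recall that $L\le k=O(\log d)$ and $\chi=C\sqrt k\mu$. Under our hypotheses, the right side is at most $1/4$. □

### C.3 Proof of Theorem 1.3

**Lemma C.3 (Projected van Trees inequality).** *Suppose the algorithm is $\alpha$-accurate with probability at least $1/2$. Let $P=P(\mathcal T,U)$ satisfy $0\preceq P\preceq I$ and $\mathbb E\operatorname{tr}(P\Pi_0)\ge\frac34d_0$. Then there is a vector $\psi(\mathcal T,U,v)$ with $\|\psi\|\le6\alpha$ and*

$$\sum_{i=1}^K\mathbb E\langle P\psi,s(Z_i)\rangle\ge\frac d{40}.$$

*Proof.* Let $e=\Pi_0(\hat v-v)$, $\rho=6\alpha$ and $\psi=e/\sqrt{1+\|e\|^2/\rho^2}$. With $\mathcal T$ and $U$ held fixed,

$$-\operatorname{div}_v(P\psi)=\frac1{\sqrt{1+\|e\|^2/\rho^2}}\operatorname{tr}\Big(P\Big(\Pi_0-\frac{ee^\top}{\rho^2+\|e\|^2}\Big)\Big)\ge0.$$

When $\|e\|\le\rho$, this is at least $(\operatorname{tr}(P\Pi_0)-1)/\sqrt2$. By Lemma A.1, that event has probability at least $1/2$. Since $\operatorname{tr}(P\Pi_0)\le d_0$, the mean of $-\operatorname{div}_v(P\psi)$ is at least $(d_0/4-1)/\sqrt2\ge d/20$.

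The joint density depends on $v$ through the prior, the noisy copies and the blocks. The prior vanishes on the boundary of its support. Integration by parts gives

$$\frac d{20}\le\mathbb E\Big\langle P\psi,\;\nabla\log p_0(v)+\frac1\eta\sum_{g,j}G^v_{g,j}+\sum_is(Z_i)\Big\rangle.$$

The first two terms contribute at most $\rho(2\pi d+k\sqrt d/\eta)\le48\alpha d\le d/40$. □

**All block sizes.** Take $P=I$. Since $\mathbb E\|\sum_is(Z_i)\|^2\le Kmd$, Lemma C.3 gives $d/40\le6\alpha\sqrt{Kmd}$. Using Lemma A.3 and (1) instead, it gives $d/40\le6\alpha K\sqrt m\,\chi$. Together these imply $K\ge cK_0/\sqrt{\log d}$.

**Small blocks.** Let $m\le d/\log^7d$. If $K>cd^{3/2}/(\mu\sqrt m\log^4d)$, we are done. Otherwise, Proposition C.1 lets us take $P=\lambda R$. The vector $h=\lambda R\psi$ satisfies

$$\|h\|\le6\alpha,\qquad\|R^{-1/2}h\|\le6\alpha\sqrt\lambda.$$

Apply Lemma A.3, and split the fresh block according to whether $y\in\mathcal Y$.

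- On $\mathcal Y$, identity (3) and Proposition B.1 bound the contribution of each block by
$$\mathbb E^-\langle h,\mathsf DF_\Lambda\rangle\le6\alpha\sqrt\lambda\;\mathbb E^-|F_\Lambda|_R\le24\alpha k\sqrt{\lambda d}.$$
- Since $m=o(d/k^4)$, a chi-squared tail bound gives $\mathbb E[\|y\|^21_{\mathcal Y^c}]\le d^{-4}$. By Cauchy–Schwarz and (1), the contribution off $\mathcal Y$ is at most $6\alpha\chi/d^2$.

Therefore

$$\frac d{40}\le6\alpha K\Big(4k\sqrt{\lambda d}+\frac\chi{d^2}\Big)\le\frac{C\alpha K\mu\sqrt m\,k^{5/2}}{2^{L/2}}.$$

Hence

$$K\ge\frac{c\,d\sqrt{\min\{\kappa,d\}}}{\alpha\mu\sqrt m\,k^{5/2}}\ge\frac{cK_1}{\log^4d}.\qquad\square$$

## D ALGORITHMS AND THE LOCAL MODEL

We use the following bound (Vershynin, 2010, Corollary 5.35). For $N\ge p$, all singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

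### D.1 Proof of Theorem 1.4(2)

Algorithm 1 has budget $\mu$, since each block contributes once and its rescaled contribution has norm at most $\mu$. It runs for $T=O(\log(\kappa/\alpha))$ rounds. We may assume $K\ge CT^2$.

With probability $0.99$, every round is picked by between $K/(2T)$ and $2K/T$ blocks. Condition on such an assignment. Let $\gamma_t\in[\frac14,1]$ be $T/(2K)$ times the number of blocks in round $t$. We first analyze the process without clipping.

Write

$$e_t=\beta_t-\beta^\star,\qquad g_t(x)=\frac x{x+\lambda_t},\qquad N_t(e)^2=\lambda_t\,e^\top g_t(\Sigma)e.$$

Consider a block in round $t$, with $\hat\Sigma=X^\top X/m$ and label noise $\zeta$. It is independent of $e_t$, and

$$\Delta=-g_t(\hat\Sigma)e_t+(\hat\Sigma+\lambda_tI)^{-1}X^\top\zeta/m.$$

**The mean step does not increase the error.** Let $M_t=\mathbb Eg_t(\hat\Sigma)$. This matrix is diagonal in an eigenbasis of $\Sigma$, because flipping the sign of an eigen-coordinate preserves the law of $\hat\Sigma$.

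Since $m\ge2d$, we have $\hat\Sigma\succeq\Sigma/25$ with probability at least $1/2$. The function $g_t$ is operator monotone and operator concave, so

$$\tfrac1{50}g_t(\Sigma)\preceq M_t\preceq g_t(\Sigma).$$

It follows that $(I-\gamma_tM_t)^2\preceq I-g_t(\Sigma)/200$. A direct calculation gives $\lambda_{t+1}g_{t+1}(x)\le\lambda_tg_t(x)(1+g_t(x)/200)$. All these matrices commute, so for every $e$,

$$N_{t+1}\big((I-\gamma_tM_t)e\big)\le N_t(e).$$

**Fluctuations.** Given $e_t$, we have $\lambda_t\mathbb E\|\Delta\|^2\le N_t(e_t)^2+d/m$. Also, $N_{t+1}(u)^2\le2\lambda_t\|u\|^2$ for every $u$. Therefore

$$\mathbb EN_{t+1}(e_{t+1})^2\le\Big(1+\frac TK\Big)\mathbb EN_t(e_t)^2+\frac{Td}{Km}+\frac{CT^2d^2\log K}{K^2\mu^2m}.\tag{12}$$

Initially, $N_0(e_0)^2\le\lambda_0\le\alpha^2/(2000T)$. So a suitable $K=\widetilde O(K_0)$ ensures that $\mathbb EN_t(e_t)^2\le\alpha^2/(200T)$ for all $t\le T$.

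By Markov's inequality, with probability $0.98$ we have $N_t(e_t)^2\le\alpha^2/2$ for all $t$. Since $\lambda_T\ge\kappa$, this gives $\|e_T\|_\Sigma^2\le2N_T(e_T)^2\le\alpha^2$.

**Clipping is inactive.** With probability $0.99$, every block has two properties. First, $\hat\Sigma\preceq C\log K\cdot\Sigma$. Second, the projection of $\zeta$ onto the column space of $X$ has squared norm at most $Cd\log K$. On these events,

$$\lambda_t\|\Delta\|^2\le C\log K\cdot\big(N_t(e_t)^2+d/m\big).$$

Since $\alpha^2\le d/m$, we get $\|\Delta\|\le\rho_t$. The clipped and unclipped processes then coincide. □

### D.2 Proof of Theorem 1.4(1)

Let $n=Km\ge Cd$, and let $\hat\Sigma$ be the empirical covariance of all $n$ records. With high probability, the following hold:

- $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\le1/40$, also after deleting any one record.
- Every block has $\|X_i\Sigma^{-1/2}\|_{\rm op}^2=\widetilde O(d)$, because $m\le d$.

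**Gradient descent.** Start from $0$ and run $T=\lceil4\kappa\log(8/\alpha)\rceil$ steps with step size $\gamma=1/(2\kappa)$. Each block sends $X_i^\top(y_i-X_i\beta_t)$, clipped to a norm $\rho=\widetilde O(\sqrt{\kappa dm})$. The sum receives noise of standard deviation $\rho\sqrt T/\mu$ and is divided by $n$.

Let $M=I-\gamma\hat\Sigma$. Without clipping, and given the covariates,

$$\beta_t-\beta^\star=-M^t\beta^\star+\epsilon_t.$$

Here $\epsilon_t$ is a centered Gaussian with covariance at most $\tau\hat\Sigma^{-1}$, where $\tau=\frac1n+\frac{\gamma\rho^2T}{n^2\mu^2}$. We have $\|M^T\beta^\star\|_\Sigma\le\alpha/4$. The estimate is therefore accurate once $\tau d\le c\alpha^2$, which holds for

$$K=\widetilde O\Big(\frac d{m\alpha^2}+\frac{d\sqrt\kappa}{\alpha\mu\sqrt m}\Big).\tag{13}$$

It remains to check that all residuals are $\widetilde O(1)$, since then no block is clipped. For a record $x$, the Gaussian $x^\top\epsilon_t$ has variance $\widetilde O(\tau d)=\widetilde O(1)$.

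For the other term, let $M_x=M+\frac\gamma nxx^\top$, which is independent of $x$. Then

$$M^t=M_x^t-\frac\gamma n\sum_{s<t}M^{t-1-s}xx^\top M_x^s,\qquad\frac\gamma n\sum_{s\ge0}x^\top M^sx=x^\top(n\hat\Sigma)^{-1}x\le1.$$

Since $M\succeq0$, it follows that $|x^\top M^t\beta^\star|\le2\max_{s\le t}|x^\top M_x^s\beta^\star|$. Given the other records, each term in the maximum is Gaussian with variance at most $4$. A union bound finishes the check.

**Whitening.** Maintain a matrix $P$ with $\Sigma_P=P\Sigma P^\top\preceq I$, starting from $P=\kappa^{-1/2}I$. Each block sends $PX_i^\top X_iP^\top$, clipped in Frobenius norm at $\widetilde O(\sqrt m\,d)$. This matrix has rank at most $m$ and operator norm $\widetilde O(d)$, so clipping is inactive.

Split half of the squared budget over $O(\log\kappa)$ rounds, and let $\tilde\Sigma$ be the symmetrized noisy sum divided by $n$. For a suitable $K=\widetilde O(d^{3/2}/(\mu\sqrt m))$, the noise in $\tilde\Sigma$ has operator norm at most $1/40$ in every round, with high probability. Hence

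$$\Sigma_P\preceq\tilde\Sigma+I/20\preceq\Sigma_P+I/10.$$

Update $P\leftarrow(\tilde\Sigma+I/20)^{-1/2}P$. This preserves $\Sigma_P\preceq I$. It takes a least eigenvalue $x$ to at least $x/(x+0.1)$.

After $O(\log\kappa)$ rounds, $\Sigma_P\succeq I/2$. Now run gradient descent on the features $\sqrt2Px$, for which (13) becomes $\widetilde O(K_0)$. The better of the two algorithms uses $\widetilde O(K_0+K_1)$ blocks. □

### D.3 Proof of Theorem 1.6

**Lower bound.** We simulate the protocol by a block-sum algorithm, using the rejection sampling of Kasiviswanathan et al. (2011).

For a randomizer $\mathcal R$, fix a reference block $z_0$. Let $\ell_o(z)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $\mathcal R(z)$ with respect to $\mathcal R(z_0)$ at the message $o$. Repeatedly draw $o\sim\mathcal R(z_0)$, and accept it with probability $\frac14\mathbb E_Z\ell_o(Z)\in[\frac1{11},\frac34]$. The accepted message has the correct law. With probability $0.98$, all $N$ users need at most $1000N$ attempts in total, and we stop at that cap.

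In each attempt, ask the query

$$\phi(z)=\frac{\sqrt{C\log(2N)}}{4K}\,(\ell_o(z)-1).$$

First suppose the answer were $K\mathbb E_Z\phi(Z)+W$. Rescaling it gives the acceptance probability plus Gaussian noise of variance $1/(C\log(2N))$. Clip this estimate to $[0,1]$ and toss a coin with that bias. The resulting acceptance probability is correct to within $10^{-6}/N$.

The budget satisfies $(K\mu)^2=CN\varepsilon^2\log(2N)$. Compare the idealized run with the actual run, which uses empirical sums. In the idealized run, the queries are independent of the sample. The KL divergence between the two runs is therefore at most $K\mu^2/2$.

Both this divergence and $\mu$ tend to $0$ as $K\to\infty$. So for large $K$ the simulation is accurate with probability at least $1/2$, and Theorem 1.3 applies. It gives

$$C\varepsilon\sqrt{N\log(2N)}\ge K\mu\ge\frac c{\sqrt m\log^4d}\min\Big\{\frac{d\sqrt\kappa}\alpha,\,d^{3/2}\Big\}.$$

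**Upper bound.** Duchi et al. (2018) give an unbiased $\varepsilon$-DP randomizer for vectors of norm at most $\rho$, whose output has norm $O(\rho\sqrt d/\varepsilon)$. Run Algorithm 1 with $K=N$ and a public random assignment of rounds. Replace the Gaussian noise by this randomizer, applied to each clipped $\Delta$.

The added errors are conditionally independent and centered. So the analysis of Appendix D.1 applies, with the last term of (12) replaced by $CTd^2\log N/(N\varepsilon^2m)$. Hence $N=\widetilde O(d^2/(m\alpha^2\varepsilon^2))$ users suffice. □
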